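# A Complete List of Conditions for State Abstraction in MAXQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Dietterich gave five conditions under which the tables of the MAXQ decomposition can ignore parts of the state, and he suggested looking for others. We ask whether the list can be finished, and we show that one more condition finishes it. The expected MAXQ-Q target is the same for all states sharing a table entry if and only if their primitive rewards agree in expectation and their result distributions have equal marginals on the two-connected blocks of the graph of available calls. The new condition can make the tables exponentially smaller, and MAXQ-Q converges under it. A version for greedy policies is necessary and sufficient for representing the recursively optimal values under all call costs. We also show that the error of an approximate abstraction is equivalent to a cut norm, with constants that depend only on the task graph.

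## 1 Introduction

Work on state abstraction in hierarchical reinforcement learning has concentrated on sufficient conditions. Dietterich [1, 2] identified five for the MAXQ decomposition, and he closed [1] by recommending a search for more. Andre and Russell [3] gave conditions for a three-part decomposition, and Marthi, Russell and Andre [4] added conditions based on additive exit values and separators. None of these results says when the search is over. More is known without a hierarchy. Li, Walsh and Littman [5] compare the standard kinds of flat abstraction. Chen and Jiang [6, Section 5.2] prove that aggregated Q tables are closed under the Bellman update exactly when the aggregation is a bisimulation. Theirs is the closest earlier result.

The flat answer does not carry over to MAXQ. Someone who must run a fixed list of errands can predict the total time from the expected queue at each stop, without knowing how the queues are correlated. The correlations matter only when a later decision depends on several queues at once. It is familiar from factored MDPs that additive value functions need only marginals [7]. A MAXQ value function alternates sums with maxima, so the question is exactly which correlations it can detect.

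In this paper we answer that question for every task graph. The main step is to prove that the longest-path functions of two-connected acyclic networks are linearly independent. For parallel edges this is the known uniqueness of signed Minkowski sums of simplices [8]. Higashitani, Padrol and Sanyal [9] prove uniqueness of *ordinary* Minkowski decompositions for all 0/1 polytopes. We need signed sums, for which uniqueness fails in that generality:

$$\max(0,x,y)+\max(x,y,x+y)=\max(0,x)+\max(0,y)+\max(x,y). \tag{1}$$

An identity of this kind among MAXQ value functions would supply another abstraction condition. We show that the only identities are those that come from joining networks in series.

## 2 The MAXQ Framework

Consider a finite MDP with expected rewards $R(s,a)$ and discount factor $\gamma\in(0,1]$. If $\gamma=1$, we assume that every policy ends the episode with probability 1. The end of an episode terminates every subtask.

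The subtasks and primitive actions form an acyclic *task graph*, executed by call and return. A parameterized subtask counts once for each binding. We add a node $\bot$ as the only child of every primitive action.

Let $S_i$ be the set of states in which node $i$ can run, that is, in which it is neither terminated nor shielded. For $s\in S_i$, let $A_i(s)\neq\emptyset$ be the set of its unterminated children. These sets are closed under execution: if $j\in A_i(s)$, then $s\in S_j$, and $j$ returns in a state that lies in $S_i$ or terminates $i$.

An *abstraction* specifies, for each edge $(i,j)$, a partition of $\{s\in S_i: j\in A_i(s)\}$. We call the cells *entries* and write $e(i,s,j)$ for the entry containing $s$. Different edges have different entries. A *table* $\theta$ assigns a real number to each entry. The numbers on edges into $\bot$ estimate primitive rewards, and the others estimate the completion function. A table defines

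$$V_\theta(\bot,s)=0,\qquad V_\theta(i,s)=\max_{j\in A_i(s)}\big[\theta_{e(i,s,j)}+V_\theta(j,s)\big].$$

Its *greedy policy* chooses a maximizing child, breaking ties by a fixed order.

Let $G(i,s)$ be the graph of all calls reachable from $i$ through children available in $s$, with each edge labelled by its entry. Then $V_\theta(i,s)$ is the weight of the longest path from $i$ to $\bot$ in $G(i,s)$. A stationary hierarchical policy is *abstract* if its choice at $(i,s)$ depends only on $G(i,s)$. Greedy policies are abstract.

Let $P^\pi(s',N\mid s,j)$ be the probability that child $j$, started in $s$ under policy $\pi$, returns in $s'$ after $N$ primitive steps. Define the *result measure*

$$\mu^\pi_{isj}(s')=\sum_N\gamma^N P^\pi(s',N\mid s,j),\qquad s'\in S_i .$$

When $j$ returns, MAXQ-Q moves $\theta_{e(i,s,j)}$ toward $\gamma^NV_\theta(i,s')$, or toward zero if $i$ has terminated. The expected target is

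$$T^\pi_\theta(i,s,j)=\sum_{s'\in S_i}\mu^\pi_{isj}(s')\,V_\theta(i,s').$$

For a primitive action $a$, the expected target is $T^\pi_\theta(a,s,\bot)=R(s,a)$.

We call the abstraction **unbiased** if $T^\pi_\theta$ is constant on each entry, for every abstract policy $\pi$ and every table $\theta$. This is the property behind the convergence argument in [1]: an entry may be trained in any of its states without changing the expected update. It is the hierarchical form of Bellman completeness. Section 4 treats a second meaning of safety that mentions only optimal values.

## 3 Necessary and Sufficient Conditions for State Abstraction

To see what is missing from the list, consider the following undiscounted *Dials Task*. There are $n$ binary dials $z_1,\dots,z_n$, initially arbitrary, and a stage counter $c$ that starts at 1. The episode ends when $c=n+1$.

For each dial there are two primitive actions, $\mathsf{left}_k$ and $\mathsf{right}_k$. Each increments $c$ and gives a reward that depends only on $z_k$ and differs for its two values. A further action, $\mathsf{spin}$, has constant reward. With probability $1/2$ it flips all the dials together, and otherwise it flips none. The state records whether it has been used, and a second use ends the episode. The subtasks are as follows.

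| Subtask | Children | Unterminated when |
|---|---|---|
| $\mathsf{Root}$ | $\mathsf{Spin}$, $\mathsf{Upto}_n$ | $c\le n$ |
| $\mathsf{Spin}$ | $\mathsf{spin}$ | $c=1$ and the spin is unused |
| $\mathsf{Upto}_k$ | $\mathsf{Work}_k$, and $\mathsf{Upto}_{k-1}$ if $k>1$ | $c\le k$ |
| $\mathsf{Work}_k$ | $\mathsf{left}_k$, $\mathsf{right}_k$ | $c=k$ |

The agent inspects the dials, decides whether to spin, and then works through them. Spinning hides only one bit of the state, so it is far from being a funnel. Yet its completion value depends on none of the dials.

We first restate the conditions of [1]. Condition 5 (Shielding) is built into the sets $S_i$.

**Condition 2: Leaf Irrelevance.** States that share an entry on an edge $(a,\bot)$ have the same expected reward $R(s,a)$.

**Conditions 1, 3 and 4: Result Irrelevance.** For every abstract policy, states that share an entry on an edge $(i,j)$, $j\ne\bot$, have result measures that give the same mass to each labelled graph $G(i,s')$.

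This is a common generalization of the three original conditions. Under Subtask Irrelevance, the relevant variables $x$ determine termination and the entries that are read, and the law of $(x',N)$ depends only on $x$. Under Result Distribution Irrelevance, the result measures are equal. Under Termination, they are zero. We keep one entry per edge for this last case, where [1] keeps none.

The new condition uses the shape of $G(i,s)$. A *cut node* is a node other than the source and sink that lies on every path between them. The cut nodes split $G(i,s)$ into a series of *blocks*. Each block has one source, one sink and no cut node, and each of its edges lies on a source–sink path. A single edge can be a block.

We identify a block $B$ with its set of entries and write $h_B(\theta)$ for its longest path weight. Then

$$V_\theta(i,s)=\sum_{B\text{ a block of }G(i,s)}h_B(\theta). \tag{2}$$

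For a measure $\mu$ on $S_i$, let $\mu[B]$ be the mass of the states $s'$ for which $B$ is a block of $G(i,s')$.

**Condition 6: Block Irrelevance.** If $s$ and $t$ share an entry on an edge $(i,j)$, $j\neq\bot$, then for every abstract policy $\pi$ and every block $B$,

$$\mu^\pi_{isj}[B]=\mu^\pi_{itj}[B].$$

Result Irrelevance implies this condition. The difference is that Condition 6 lets the correlations *between* blocks depend on the starting state.

In the Dials Task, index the edges $(\mathsf{left}_k,\bot)$, $(\mathsf{right}_k,\bot)$ and $(\mathsf{Upto}_k,\mathsf{Upto}_{k-1})$ by $z_k$, and give every other edge one entry. This uses $9n+2$ values and satisfies Conditions 2 and 6. After $\mathsf{Upto}_{k-1}$ returns, its parent reads only $z_k$. After $\mathsf{Spin}$ returns, each block reads at most one dial, and each dial is uniformly distributed. Every other call terminates its parent.

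Leaf and Result Irrelevance require at least $2^{n-1}$ values for the same hierarchy. Leaf Irrelevance forces the entry on $(\mathsf{left}_k,\bot)$ to determine $z_k$. Result Irrelevance then forces the entry on $(\mathsf{Upto}_k,\mathsf{Upto}_{k-1})$ to determine $z_k$ too. The graph after spinning therefore determines all the dials. So two different settings can share an entry on $(\mathsf{Root},\mathsf{Spin})$ only if they are complementary.

**Theorem 1 (Completeness).** *An abstraction is unbiased if and only if it satisfies Conditions 2 and 6.*

The proof uses mixed differences. A *box* for a block $B$ consists of two numbers $\alpha_g,\beta_g$ for each edge $g\in B$. For $J\subseteq B$, let $\theta^J$ equal $\beta$ on $J$, equal $\alpha$ on $B\setminus J$, and take fixed values elsewhere. Put

$$Dh=\sum_{J\subseteq B}(-1)^{|B\setminus J|}\,h(\theta^J).$$

Then $Dh=0$ whenever $h$ does not depend on some entry of $B$.

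**Lemma 1.** *Every block $B$ has a box for which $Dh_B\neq0$.*

**Proof:** The claim is clear for a single edge. Otherwise, Menger's theorem gives two distinct source–sink paths $p,q$ with no interior node in common. Let $Z$ be the set of their edges, and let $F=B\setminus Z$.

On $F$, take $\beta_g=1$ and $\alpha_g=-|F|-1$. On $Z$, consider weight vectors $w$ with $\|w\|_1<1/2$. For $J\subseteq F$, let $f_J(w)$ be the value of $h_B$ with weights $\beta$ on $J$, $\alpha$ on $F\setminus J$, and $w$ on $Z$. A path that uses an edge of $F\setminus J$ weighs less than $-1$, so it is never longest.

Call $J$ *inert* if $p$ and $q$ are the only source–sink paths in $Z\cup J$. In that case $f_J(w)=\max(w(p),w(q))$.

If $J$ is not inert, some path weighs more than $1/2$, so neither $p$ nor $q$ is longest. Then $f_J$ is a maximum of affine functions $c_r+w(r\cap Z)$ over paths $r\notin\{p,q\}$. Two such functions with different gradients agree on a hyperplane. This hyperplane is not $\{w(p)=w(q)\}$. Otherwise the gradients would differ by $\pm(\mathbf 1_p-\mathbf 1_q)$, so one of the two paths would contain all of $p$ and hence equal $p$.

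We can therefore choose $w_0$ with $\|w_0\|_1<1/2$ and $w_0(p)=w_0(q)$ that avoids all of these finitely many hyperplanes. Near $w_0$,

$$\sum_{J\subseteq F}(-1)^{|F\setminus J|}f_J(w)=\kappa\,\max\big(w(p)-w(q),\,0\big)+\text{an affine function}, \tag{3}$$

where $\kappa=\sum_{J\text{ inert}}(-1)^{|F\setminus J|}$.

Now choose the box on $Z$. Obtain $\beta$ from $w_0$ by adding a small $\delta>0$ on one edge of $p$. Set $\alpha_g=\beta_g-\delta$ on $p$ and $\alpha_g=\beta_g+\delta$ on $q$. Then $w(p)-w(q)$ equals $\delta$ at the corner $\beta$ and is at most zero at every other corner. Since $|Z|\ge2$, the mixed difference over $Z$ removes the affine term in (3). Hence $Dh_B=\kappa\delta$.

It remains to show that $\kappa\ne0$. This is an instance of the signed domination formula for acyclic networks [10], and we include the argument. Let $I$ be the set of nodes of $B$ that are not on $Z$. Because $B$ is acyclic, $J$ is inert exactly when it contains no nonempty directed path from a node of $Z$ to a node of $Z$.

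Suppose some node of $I$ is unreachable from the nodes of $Z$ along $J$. Take the first such node in a fixed order, and toggle the membership in $J$ of a fixed edge leaving it. This changes neither the reachable set nor inertness, and it reverses the sign. So these terms cancel in pairs.

The remaining inert sets are exactly those that contain no edge entering a node of $Z$ and at least one edge entering each node of $I$. The sum of $(-1)^{|J'|}$ over the nonempty sets $J'$ of edges entering a given node is $-1$. Thus $\kappa=(-1)^{|F|+|I|}$. ∎

**Proof of Theorem 1:** On edges into $\bot$, unbiasedness is Condition 2. On any other edge $(i,j)$, fix $\pi$ and two states $s,t$ that share an entry. Put $a_B=\mu^\pi_{isj}[B]-\mu^\pi_{itj}[B]$. By (2),

$$T^\pi_\theta(i,s,j)-T^\pi_\theta(i,t,j)=\sum_Ba_B\,h_B(\theta). \tag{4}$$

Condition 6 makes this zero.

Conversely, suppose that (4) vanishes for all $\theta$ and that some coefficient is nonzero. Choose $B$ maximal under inclusion among the blocks with $a_B\neq0$. Every other such block omits an entry of $B$. Applying the mixed difference of Lemma 1 to (4) gives $a_B\,Dh_B=0$, a contradiction. ∎

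The proof treats one policy at a time, so the theorem also holds with any other class of stationary policies in place of the abstract ones.

The theorem identifies cases in which the original conditions, in the general form above, were already complete. Block Irrelevance coincides with Result Irrelevance when the result of a call is deterministic. It also does so when the graphs $G(i,s')$ have no cut nodes, for example when $i$ has two primitive children.

The theorem also gives lower bounds. If we allow two spins in the Dials Task, the graph after the first spin is a single block. The counting argument above then shows that *every* unbiased abstraction needs at least $2^{n-1}$ values.

Similarly, summing Condition 6 over the blocks with source $i$ shows that states sharing an entry must have result measures of equal total mass. When $j$ cannot terminate $i$, this mass is $E[\gamma^N]$. Dietterich observed that discounting defeats his funnel condition for this reason. Theorem 1 shows that no unbiased abstraction avoids the obstacle.

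**Corollary.** *Every MDP and task graph have a unique coarsest unbiased abstraction.*

**Proof:** We use partition refinement, as for bisimulation [11]. Given an abstraction $\phi$, let $\Phi(\phi)$ group two states on an edge when they satisfy the equalities of Condition 2 or 6, with blocks and abstract policies defined by $\phi$. By Theorem 1, $\phi$ is unbiased exactly when it refines $\Phi(\phi)$.

Refining $\phi$ refines the block labels and enlarges the policy class, so it refines $\Phi(\phi)$. Starting with one entry per edge, the iterates of $\Phi$ therefore become finer until they reach a fixed point, which is unbiased. By induction, every unbiased abstraction refines every iterate. ∎

## 4 Recursive Optimality and Convergence

Unbiasedness concerns all tables and all abstract policies. A designer might ask only that the recursively optimal values fit in the tables. For a single reward function, this permits merging any states whose values happen to coincide. We now determine which abstractions continue to work when the costs change.

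A vector $b$ of *call costs* adds the reward $b_e\in\mathbb R$ whenever entry $e$ is used. The recursively optimal values are defined from the leaves upward by

$$C_b(i,s,j)=b_{e(i,s,j)}+\sum_{s'}\mu^{\pi_b}_{isj}(s')V_b(i,s'),\qquad V_b(i,s)=\max_{j\in A_i(s)}\big[C_b(i,s,j)+V_b(j,s)\big].$$

Here $V_b(\bot,s)=0$ and $C_b(a,s,\bot)=b_{e(a,s,\bot)}+R(s,a)$, and $\pi_b$ chooses the first maximizing child. The original problem is $b=0$.

Given a greedy policy $\pi$ and an edge $(i,j)$, *prune* $G(i,s')$ as follows. At $j$ and at each descendant of $j$, keep only the outgoing edge that $\pi$ chooses in $s'$. Then delete whatever is no longer reachable from $i$.

**Theorem 2 (Safety for Optimal Values).** *The following are equivalent.*

*(a) For every $b$, the function $C_b$ is constant on each entry.*

*(b) For every table $\theta$ with greedy policy $\pi$, the target $T^\pi_\theta$ is constant on each entry.*

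*(c) Condition 2 holds, and the equalities of Condition 6 hold for every greedy policy when blocks are taken in the pruned graphs.*

**Proof:** *(b) implies (a).* We work upward, and the claim is immediate at primitive actions. Suppose $C_b$ is constant on the entries below $i$, and store its values there. The greedy policy below $i$ is then $\pi_b$. Run value iteration for $C_b(i,\cdot,\cdot)$ from zero. By (b), every iterate is constant on entries. The iterates converge to $C_b$ by discounting or properness.

*(a) implies (b).* Under (a), $C_b$ is a table $\theta(b)$. Its greedy policy is $\pi_b$, and its target on entry $e$ is the constant $\theta(b)_e-b_e$. It suffices to show that every table is $\theta(b)$ for some $b$.

Suppose the costs below $i$ have been chosen to produce the desired values there. Let $\Lambda$ map the costs on the entries of $i$ to the values of $\theta(b)$ on those entries. This map is continuous, because the expected discounted number of calls is bounded. It has the continuous left inverse

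$$\Psi(\theta)_e=\theta_e-T^{\pi_b}_\theta(i,s_e,j),$$

where $e$ lies on edge $(i,j)$, $s_e$ is any state in $e$, and the values and policies below $i$ are held fixed. The image of $\Lambda$ is open by invariance of domain. It is also closed, being the set of fixed points of $\Lambda\circ\Psi$. Hence $\Lambda$ is onto.

*(c) implies (b).* Pruning by the greedy policy of $\theta$ does not change longest path weights under $\theta$. So (4) holds with pruned blocks, and all its coefficients vanish.

*(b) implies (c).* Condition 2 is immediate. Fix a greedy policy $\pi$, an edge $(i,j)$, and two states sharing an entry. Let $W$ consist of $j$ and its descendants, and let $U$ be the open set of tables under which $\pi$ is the unique greedy choice everywhere in $W$. Membership in $U$ depends only on the entries leaving nodes of $W$.

The set $U$ is nonempty. Start from a table whose greedy policy is $\pi$. Let $\ell(k)$ be the height of node $k$ and $d$ the largest height. From every entry on an edge $(k,k')$, subtract $\eta^{d+1-\ell(k)}$ times the rank of $k'$ in the tie-breaking order. The changes below $k$ are of smaller order than the changes at $k$. So for small $\eta>0$, every choice of $\pi$ becomes strict.

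By (b), the sum $\sum_Ba_Bh_B$ over pruned blocks vanishes on $U$. Suppose some coefficient is nonzero, and take $B$ maximal with $a_B\ne0$. We find a table $\theta^0\in U$ under which all paths of $B$ tie.

Start with any $\theta^0\in U$. Set $\psi=0$ at the sink of $B$ and at its nodes outside $W$. Each remaining node $k$ has exactly one outgoing edge $g=(k,k')$ in $B$, and we set $\psi(k)=\theta^0_g+\psi(k')$. On the edges $g=(k,k')$ of $B$ with $k\notin W$, reset $\theta^0_g$ to $\psi(k)-\psi(k')$. The table remains in $U$, and all path weights in $B$ now telescope to the same number.

Thus $h_B(\theta^0+\theta)=h_B(\theta)+\text{constant}$. Scale the box of Lemma 1 by a small positive factor and translate it to $\theta^0$, so that its corners lie in $U$. Since $h_B$ is positively homogeneous, we still have $Dh_B\ne0$. As before, $a_B\,Dh_B=0$, a contradiction. ∎

An unbiased abstraction satisfies (b), so the recursively optimal values of the original problem form a table $\theta^*$. We next check that MAXQ-Q finds it. The proof follows the plan of [1]. We exclude ties, which raise questions separate from abstraction.

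**Theorem 3 (Convergence).** *Suppose Conditions 2 and 6 hold and the recursively optimal choice is unique at every $(i,s)$. Run MAXQ-Q so that the following hold with probability 1.*

1. *The step sizes used at each entry lie in $[0,1]$, are fixed by the time of the call, and have infinite sum and finite sum of squares.*
2. *The conditional probability that the $t$-th decision is not greedy tends to zero.*
3. *The table stays bounded by a constant.*

*Then the table converges to $\theta^*$ with probability 1.*

**Proof:** We use the following case of [12, Proposition 4.5]. Let $H$ be a contraction in a weighted maximum norm. Suppose coordinates of $r$ are moved toward $Hr+w+u$ with step sizes as in (1), where $w$ is bounded with conditional mean zero and $u\to0$ with probability 1. Then $r$ converges to the fixed point of $H$ with probability 1.

For primitive actions, Condition 2 makes $H$ constant. Now assume convergence below subtask $i$, and let $\pi^*$ be the recursively optimal policy. On the entries of $i$, define $(H\theta)_{e(i,s,j)}=T^{\pi^*}_\theta(i,s,j)$, with the values below $i$ set to $\theta^*$. This is well defined by Theorem 1, and $\theta^*$ is a fixed point.

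Let $\xi$ solve

$$\xi(s,j)=1+\sum_{s'}\mu^{\pi^*}_{isj}(s')\max_{j'}\xi(s',j').$$

It is finite by discounting or properness. Each step of value iteration for $\xi$ adds 1 to the target of a table that is zero below $i$. So Theorem 1 makes $\xi$ constant on entries. With $\|\theta\|_\xi=\max_e|\theta_e|/\xi_e$, we get

$$|(H\theta)_e-(H\theta')_e|\le(\xi_e-1)\,\|\theta-\theta'\|_\xi .$$

Thus $H$ is a contraction.

Finally, let $u$ be the conditional mean of the actual target at the time of a call, minus $(H\theta)_e$. Calls lasting more than $n$ decisions contribute an amount that tends to zero with $n$, uniformly over all policies, by discounting or properness.

Fix $n$. The values below $i$ converge, and there are no ties, so the greedy policy below $i$ eventually equals $\pi^*$. Recall that if bounded variables $X_t$ tend to zero almost surely, so do their conditional expectations given the history at time $t$. Together with (2), this shows that the conditional probability of departing from $\pi^*$ in the first $n$ decisions of a call tends to zero. So does the conditional expectation of the largest future error in the values below $i$. Hence $u\to0$. ∎

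## 5 Approximate State Abstraction

In practice the conditions may hold only approximately. For two measures $\mu,\mu'$ on $S_i$, the largest resulting difference in targets is

$$\operatorname{bias}(\mu,\mu')=\sup_{\|\theta\|_\infty\le1}\Big|\sum_{s'}\big(\mu(s')-\mu'(s')\big)V_\theta(i,s')\Big|.$$

The *shape* of a block is its underlying subgraph $\Gamma$ of the task graph. A *rectangle* $X$ for $\Gamma$ specifies a set $X_g$ of entries on each edge $g\in\Gamma$. Let $a(\Gamma,X)$ be the sum of $a_B=\mu[B]-\mu'[B]$ over the blocks of shape $\Gamma$ whose entries all lie in these sets. Define

$$\operatorname{cut}(\mu,\mu')=\max_{\Gamma,X}|a(\Gamma,X)|.$$

For each shape, this is the cut norm of Frieze and Kannan [13] applied to the array $(a_B)$.

**Theorem 4 (Approximate Completeness).** *There are constants $c,C>0$, depending only on the task graph, such that*

$$c\cdot\operatorname{cut}(\mu,\mu')\le\operatorname{bias}(\mu,\mu')\le C\cdot\operatorname{cut}(\mu,\mu').$$

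*In particular, the constants do not depend on the number of states or entries.*

**Proof:** *Lower bound.* For each shape $\Gamma$, fix a box from Lemma 1, scaled into $[-1,1]$. Given a rectangle $X$ and $J\subseteq\Gamma$, give all entries in $X_g$ the value $\beta_g$ if $g\in J$ and $\alpha_g$ otherwise. Give all other entries the value zero. Take the alternating sum of $\sum_Ba_Bh_B$ over these $2^{|\Gamma|}$ tables.

A block cancels unless it contains an entry of $X_g$ for every $g\in\Gamma$. A surviving block has a shape $\Gamma'\supseteq\Gamma$ and contributes $a_B\,\kappa(\Gamma,\Gamma')$, where $\kappa(\Gamma,\Gamma')$ depends only on the two shapes. Hence

$$\Big|\sum_{\Gamma'\supseteq\Gamma}\kappa(\Gamma,\Gamma')\,a(\Gamma',X')\Big|\le2^{|\Gamma|}\operatorname{bias}(\mu,\mu'),$$

where $X'$ extends $X$ by allowing every entry on the additional edges. Lemma 1 gives $\kappa(\Gamma,\Gamma)\ne0$. Downward induction on $|\Gamma|$ now bounds every $|a(\Gamma,X)|$ by a constant times the bias.

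*Upper bound.* Fix a shape $\Gamma$ with $m$ edges and $k$ source–sink paths. A complex function of modulus at most 1 can be written as $f_1-f_2+\mathrm if_3-\mathrm if_4$ with each $f_l$ taking values in $[0,1]$. Each $f_l$ is an average of indicator functions. So for any functions $\varphi_g$ of modulus at most 1,

$$\Big|\sum_{B\text{ of shape }\Gamma}a_B\prod_{g\in\Gamma}\varphi_g(B_g)\Big|\le4^m\operatorname{cut}(\mu,\mu'), \tag{5}$$

where $B_g$ is the entry of $B$ on edge $g$. We will express $h_B$ as an integral of such products.

The path weights $y_1,\dots,y_k$ lie in $[-m,m]$. On that cube, $\max_ly_l=m-K(y)$, where

$$K(y)=\int_{-m}^m\prod_{l=1}^k\mathbf 1[\,0\le t-y_l\le2m\,]\,dt .$$

The function $K$ is continuous and compactly supported on $\mathbb R^k$. With $\sigma(x)=|2\sin(mx)/x|$, its Fourier transform satisfies

$$|\widehat K(\omega)|=\sigma(\omega_1+\dots+\omega_k)\prod_l\sigma(\omega_l).$$

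Hölder's inequality and Young's convolution inequality give

$$\|\widehat K\|_1=\int\sigma\cdot\sigma^{*k}\le\|\sigma\|_{(k+1)/k}\,\|\sigma^{*k}\|_{k+1}\le\|\sigma\|_{(k+1)/k}^{\,k+1}<\infty .$$

Fourier inversion therefore writes $K(y)$ as an absolutely convergent integral of the functions $e^{\mathrm i\omega\cdot y}$. Each path weight is a sum of edge weights, so each of these functions is a product of the form in (5). The blocks of shape $\Gamma$ thus contribute at most

$$\big(m+4^m(2\pi)^{-k}\|\widehat K\|_1\big)\operatorname{cut}(\mu,\mu')$$

to the bias. Summing over shapes finishes the proof. ∎

The cut norm cannot be replaced by total variation distance, even when there are no cut nodes. Suppose that after a call, subtask $i$ has just two available children, both primitive and each with a single reward entry. Index the entry for calling the first by $u\in\mathbb F_2^r\setminus\{0\}$ and the entry for calling the second by $v\in\mathbb F_2^r$. Put $n=2^r$. For $y\in\{0,1\}$, let $\mu_y$ be uniform on the pairs with $\langle u,v\rangle=y$.

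The measures $\mu_0$ and $\mu_1$ have disjoint supports. Their difference is $2(-1)^{\langle u,v\rangle}/(n(n-1))$, and this sign matrix has operator norm $\sqrt n$. Hence $\operatorname{cut}(\mu_0,\mu_1)\le2/\sqrt{n-1}$. A variable $y$ that selects between these results can be recovered with certainty from the next abstract state, yet ignoring it causes a bias of only $O(n^{-1/2})$.

## 6 Conclusion

Leaf Irrelevance and Block Irrelevance, applied to the unshielded states, describe every unbiased MAXQ abstraction. The original conditions overlooked one source of savings: the tables cannot detect correlations across a cut node. The same block marginals govern safety for optimal values under all call costs and, through the cut norm, the size of the bias when the conditions fail.

The characterization has two limits. It does not describe merges that are valid only for particular rewards. It also treats every entry as a free parameter belonging to one edge. If values are shared between edges or fixed at zero, identities such as (1) can appear, and classifying them remains open.
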